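# The minimum feedback vertex set of Erdős–Rényi graphs of large mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting a feedback vertex set (FVS) from an undirected graph turns it into a forest. The cavity method with one step of replica symmetry breaking (1RSB) has been used to estimate the minimum size of such a set in sparse random graphs. We prove that, on Erdős–Rényi graphs of every sufficiently large constant mean degree $c$, the minimum FVS density converges and is given exactly by a zero-temperature 1RSB formula. The formula is attained at a zero-complexity solution of the survey propagation equation whose cavity fields take only the values $0$ and $1/2$. The same number is the dismantling density of these graphs. The proof is not algorithmic and gives no explicit threshold for $c$.

## I. INTRODUCTION

A feedback vertex set of an undirected graph is a set of vertices whose complement induces no cycle. Finding a smallest one is NP-hard [1]. On sparse random graphs the same quantity governs network dismantling: up to a vanishing fraction of the vertices, it is the cost of breaking the graph into small components [2].

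Cycle constraints are global, and Zhou [3] replaced them by local constraints to obtain a spin glass model. Qin, Zeng and Zhou [4] developed the 1RSB theory of this model. They derived its zero-temperature survey propagation equations, called SP($y$), and solved them numerically on regular graphs. A different encoding led to 1RSB predictions for regular graphs [5] and for Erdős–Rényi (ER) graphs [6]. All these calculations are heuristic.

Rigorous results are scarcer. The minimum FVS size is known for random cubic graphs [7]. For ER graphs of large mean degree $c$, the largest induced forest is known to have density $(2+o(1))\ln c/c$ [2, 8]. To our knowledge its exact value has not been determined for any large fixed $c$.

Among problems with local constraints, the 1RSB ground state has been confirmed for independent sets in regular graphs [9, 10]. Fluctuating degrees are a serious further obstacle, which was overcome for the satisfiability threshold in [11]. Recent proofs of the Mézard–Parisi formula for diluted spin models [12, 13] optimize over arbitrarily many levels of symmetry breaking and do not decide whether one level is enough.

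In the present paper we determine the minimum FVS density of ER graphs for all sufficiently large $c$ (Theorem 1). Two difficulties have to be overcome. First, the trees of an optimal forest are almost critical, so a perturbation survives for about $\sqrt c/\ln c$ steps and no one-step contraction is available. Second, the surveys depend on the whole neighborhood of an edge. Conditioning on these neighborhoods destroys the independence on which the cavity recursion rests.

Section II introduces a local model, states the theorem and proves one of the two bounds by the interpolation method [14]. Section III proves the stability of the 1RSB solution. In Sec. IV we plant this solution in a graph and show that the graph reveals almost nothing about it locally. Section V transfers the planted energy to the ER ensemble.

Our use of planting and of a cavity equation for posterior probabilities follows [15] and is closest to the work of Csóka and Harangi [10] on regular graphs. Conditioning on neighborhood types comes from [11, 16], and the reconstruction equation from [17].

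## II. MODEL AND ZERO-TEMPERATURE MEAN FIELD THEORY

### A. Local constraints

Let $G$ be a multigraph on $N$ vertices and let $E_0(G)$ be its minimum FVS size. Put $\varphi(0)=\varphi(1)=2$, $\varphi(2)=1$, and $\varphi(n)=0$ for $n\ge3$. Define

$$H(G)=\max_{\text{orientations of }G}\ \sum_i\varphi(\text{in-degree of }i).\tag{1}$$

**Lemma 1.** *If $\nu$ is the largest number of vertex-disjoint cycles in $G$, then $0\le H(G)-2[N-E_0(G)]\le2\nu$.*

*Proof.* Given an FVS, orient the remaining trees away from their roots and all other edges into the FVS. This proves the first inequality.

Now take an optimal orientation, and let $S$ be the set of vertices of in-degree at most two. Let $r$ be the dimension of the binary cycle space of $G[S]$. On a component whose cycle space has dimension $r'\ge1$, the sum of $2-\varphi$ is at least $r'-1$. Hence $H\le2|S|-r+\nu$.

If two distinct cycles meet, they use different edge sets at some common vertex. Deleting that vertex lowers the dimension by at least two. Repeat this until all cycles are disjoint, and then delete one vertex from each. At most $(r+\nu)/2$ vertices are deleted, so $2(N-E_0)\ge2|S|-r-\nu\ge H-2\nu$. ∎

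Counting cycle rank in this way is familiar from the FVS problem in subcubic graphs [18].

We work with the multigraph $\mathcal G$ that has a Poisson$(cN/2)$ number of edges with independent uniform ends. It can be coupled to the ER graph $G(N,c/N)$ so that they differ in $O(1)$ edges on average. It has $O(1)$ cycles of each fixed length on average, so $\mathbb E\nu=o(N)$. One edge changes $H$ by at most one, so $\operatorname{Var}H=O(N)$. It therefore suffices to find the limit of $\mathbb EH(\mathcal G)/N$.

### B. The survey propagation equation

Messages take the values $0$ and $1$, and a message $1$ is called a *warning*. A vertex that receives $n$ warnings from its other neighbors sends

$$w(n)=\varphi(n)-\varphi(n+1)=\mathbf 1\{n\in\{1,2\}\}.$$

For $y>0$ put $s=e^{y/2}$ and $\kappa=1-1/s$. A *survey* $\eta\in[0,1]$ is the probability of a warning, and we write $q_\eta(1)=\eta$, $q_\eta(0)=1-\eta$. For $\underline\eta=(\eta_1,\dots,\eta_d)$, let $P_j$ be the probability that independent messages with these surveys contain exactly $j$ warnings. Set

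$$z(\underline\eta)=1+(s^2-1)(P_0+P_1)+(s-1)P_2,\qquad f(\underline\eta)=\frac{s^2P_1+sP_2}{z(\underline\eta)}.\tag{2}$$

Thus $z\ge1$ is the mean of $s^{\varphi(n)}$, and $f$ is the reweighted mean of $w(n)$.

Let $d$ be Poisson$(c)$, and let $\eta,\eta',\eta_1,\eta_2,\dots$ be independent with law $\pi$ on $[0,1]$. The survey propagation equation is

$$f(\underline\eta)\sim\pi .\tag{3}$$

We define a functional $\Phi$, a mean score $h$ and a complexity $\Sigma$ by

$$\Phi(y,\pi)=\mathbb E\ln z(\underline\eta)-\frac c2\,\mathbb E\ln(1-\kappa\eta\eta'),\tag{4}$$

$$h=\mathbb E\frac{2s^2(P_0+P_1)+sP_2}{z}+\frac c2\,\mathbb E\frac{\eta\eta'/s}{1-\kappa\eta\eta'},\qquad \Sigma=\Phi-h\ln s.\tag{5}$$

These are the SP($y$) equations of [4] on an invariant set of fields. At zero temperature, the energy $\chi_{i\to j}$ needed to make $i$ empty or a root in that model obeys

$$\chi_{i\to j}=\min\Big(1,\sum_k\chi_{k\to i}\Big)-\min\Big(1,\sum_k\chi_{k\to i}-\max_k\chi_{k\to i}\Big),$$

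where $k$ runs over the neighbors of $i$ other than $j$. For fields in $\{0,1/2\}$ this reads $\chi=w(n)/2$. The grand free energy density is then $1-\Phi/y$ and the energy density is $1-h/2$.

Write $\ell=\ln c$, and let $\tilde O(x)$ denote a quantity bounded by $x$ times an absolute power of $\ell$.

**Theorem 1.** *There is a constant $c_0$ such that, for every $c\ge c_0$, $E_0(G(N,c/N))/N$ converges in probability to*

$$e_0(c)=1-\inf_{y>0,\ \pi}\frac{\Phi(y,\pi)}{y}.\tag{6}$$

*The infimum is attained at a solution of Eq. (3) with $\Sigma=0$. As $c\to\infty$,*

$$1-e_0(c)=\frac{1+\ell+\sqrt{(1+\ell)^2+1}}{c}+\tilde O(c^{-2}).\tag{7}$$

Janson and Thomason [2] showed that, in ER graphs, the minimum number of deletions that leaves components of size at most $k$ differs from $E_0$ by $o(N)$ whenever $k\to\infty$ and $k=o(N)$. So for $c\ge c_0$, Eq. (6) is also the dismantling density.

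### C. The interpolation bound

**Lemma 2.** *For all $c$, $y$ and $\pi$, $\mathbb EH(\mathcal G)/N\le2\Phi(y,\pi)/y$.*

*Proof.* For $x\in[0,1]$ take Poisson$(xcN/2)$ random edges and Poisson$((1-x)cN)$ external fields at uniform vertices. Each field has its own survey $\eta\sim\pi$ and, with probability $\eta$, adds one to the in-degree of its vertex. Let $Z$ be the average of $s^H$ over these additions. Let $\langle\cdot\rangle$ be the corresponding reweighted average, and put $\psi(x)=\mathbb E\ln Z/N$. Then $\psi(0)=\mathbb E\ln z$ and $\psi(1)=\ln s\;\mathbb EH(\mathcal G)/N$.

Let $W_i\in\{0,1\}$ be the loss in $H$ caused by one more unit of in-degree at $i$. A new edge $(i,j)$ can be oriented either way, so it costs $W_iW_j$. For uniform $i,j$ we get

$$\psi'=\frac c2\,\mathbb E\ln(1-\kappa\langle W_iW_j\rangle)-c\,\mathbb E\ln(1-\kappa\eta\langle W_i\rangle)
=-\frac c2\sum_{k\ge1}\frac{\kappa^k}{k}\,\mathbb E\langle R_k^2-2R_k\,\mathbb E\eta^k\rangle .$$

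Here $R_k=N^{-1}\sum_iW_i^1\cdots W_i^k$ is the overlap of $k$ replicas. Completing the square gives $\psi'\le-\frac c2\mathbb E\ln(1-\kappa\eta\eta')$. ∎

### D. Solutions at large mean degree

From now on $c$ is sufficiently large. Put $\mu=c\,\mathbb E\eta$ and $\lambda=cs^2e^{-\mu}$. Poisson thinning gives $\mathbb EP_j=e^{-\mu}\mu^j/j!$.

We also need second moments. Let $(\eta_i,\tilde\eta_i)$ be independent copies of a pair whose coordinates both have mean $\mu/c$. The Poisson generating function gives

$$\mathbb E\sum_{j\le2}P_j(\underline\eta)P_j(\underline{\tilde\eta})=\Psi(c\,\mathbb E\eta\tilde\eta),\qquad
\Psi(x)=\sum_{j\le2}[X^jY^j]\,e^{\mu(X+Y-2)+x(X-1)(Y-1)}.\tag{8}$$

For $\mu\ge1$ and $0\le x\le\mu$, both $\Psi$ and $\Psi'$ are $O(\mu^4e^{x-2\mu})$.

**Lemma 3.** *For every $\Sigma_0\in(0,1/c]$, Eq. (3) has a solution with*

$$\Sigma=\Sigma_0,\qquad 2\ell\le\mu\le2\ell+2,\qquad c\,\mathbb E\eta^2\le c^{-1/2},\qquad \tfrac12\le\lambda\le1 .$$

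*Proof.* Let $\mathcal K$ be the compact convex set of laws satisfying the two middle conditions. Take $\pi\in\mathcal K$ and $s$ with $\lambda\in[1/2,2]$, so that $s^2$ is of order $c$. Put $B=s^2(P_0+P_1+P_2)$. Both $z-1$ and $zf$ are at most $B$, and Eq. (8) gives $\mathbb EB^2=\tilde O(c^{-2})$. Hence

$$c\,\mathbb Ef=\lambda\Big(\mu+\frac{\mu^2}{2s}\Big)+\tilde O(1/c),\qquad c\,\mathbb Ef^2=\tilde O(1/c).\tag{9}$$

Also $s\,\partial_sf\ge f-2B^2$, so $\mathbb Ef$ increases strictly with $s$. For each $\mu'\in[2\ell,2\ell+2]$ there is thus a unique $s(\pi,\mu')$ in this range with $c\,\mathbb Ef=\mu'$, and it is continuous in $(\pi,\mu')$.

At $s=s(\pi,\mu)$, Eq. (9) gives $\lambda=1-\mu/(2s)+\tilde O(1/c)<1$. Expand Eqs. (4) and (5) to first order, with errors $O(B^2)$ and $O(\eta^2\eta'^2\ln s)$. With $\tilde\mu=\mu-\mu/(2s)$ we find, up to errors $\tilde O(1/c)$,

$$c\Phi=1+\tilde\mu+\tfrac12\tilde\mu^2,\quad ch=2+2\tilde\mu,\quad2\ln s=\tilde\mu-\ell,\quad c\Sigma=1+\ell+\ell\tilde\mu-\tfrac12\tilde\mu^2.\tag{10}$$

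Call this complexity $\Sigma(\pi)$. It exceeds $1/c$ when $\mu=2\ell$ and is negative when $\mu=2\ell+2$.

Let $\mu'$ be the point of $[2\ell,2\ell+2]$ nearest to $\mu+\Sigma(\pi)-\Sigma_0$. Map $\pi$ to the law of $f$ at $s(\pi,\mu')$. This is a continuous map of $\mathcal K$ into itself, so Schauder's theorem gives a fixed point. There $\mu'=\mu$, and the signs at the two endpoints force $\Sigma(\pi)=\Sigma_0$. ∎

We fix $\Sigma_0$ and such a solution until Sec. V C.

## III. LOCAL STABILITY OF THE 1RSB SOLUTION

In this section $o(1)$ refers to $c\to\infty$, uniformly in $\Sigma_0$.

### A. Surveys and messages on the tree

Consider a pair as in Eq. (8) with $\mathbb E\eta\tilde\eta\le\mathbb E\eta^2\le\mathbb E\tilde\eta^2=x/c$. By Eq. (2), $z(\underline{\tilde\eta})\,|f(\underline{\tilde\eta})-f(\underline\eta)|$ is at most $2s^2\sum_{j\le2}|P_j(\underline{\tilde\eta})-P_j(\underline\eta)|$. The bound on $\Psi'$ then gives

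$$\mathbb E\big[z(\underline{\tilde\eta})^2\big(f(\underline{\tilde\eta})-f(\underline\eta)\big)^2\big]\le\tilde O(e^x/c)\,\mathbb E(\eta-\tilde\eta)^2.\tag{11}$$

Let $T$ be a Poisson$(c)$ Galton–Watson tree and let $\tau$ be its first $R$ generations. Run the recursion $f$ upward from independent $\pi$-distributed values at depth $R$. By Eq. (11), two independent choices of these values give root values at mean square distance at most $c^{-2R/3}$.

The conditional means $\bar\eta(\tau)$ of the root value form a martingale in $R$. Its limit $\eta(T)$ therefore has law $\pi$, obeys the recursion, and satisfies

$$\epsilon_R:=\mathbb E|\eta(T)-\bar\eta(\tau)|\le c^{-R/3}.\tag{12}$$

We use two laws of messages on trees.

*The cavity tree.* Each vertex sends a message upward. The root sends a warning with probability $\eta(T)$. Given the message $a$ of a vertex, those of its children have law proportional to $\prod_iq_{\eta_i}(w_i)\,s^{\varphi(n)}\mathbf 1\{w(n)=a\}$, where $n=\sum_iw_i$.

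*The full tree.* Each directed edge carries the survey of the subtree behind it. The messages entering a vertex have the *star law* $\prod_iq_{\eta_i}(w_i)s^{\varphi(n)}/z$, and the vertex sends $w(n-w_i)$ to its neighbor $i$. Computed from either end, the two messages on an edge have law

$$\frac{q_\eta(a)\,q_{\eta'}(b)\,s^{-ab}}{1-\kappa\eta\eta'} .\tag{13}$$

So the star laws define a Markov field. One side of an edge, with its messages toward that edge, has density at most $s$ with respect to the cavity tree. Writing $\operatorname{Ent}$ for entropy given the tree, we have

$$h=\mathbb E\varphi(n)+\frac c2\,\mathbb P(a=b=1),\qquad\Sigma=\mathbb E\operatorname{Ent}(\text{star})-\frac c2\,\mathbb E\operatorname{Ent}(\text{edge}).\tag{14}$$

The second identity holds because the terms $\ln q_\eta$ cancel.

### B. Chains of single warnings

A *cavity step* starts from a Poisson$(c)$ number of independent copies of a pair $(\eta,w)$, possibly carrying further marks, where $\eta\sim\pi$ and $\mathbb P(w=1\mid\eta)=\eta$. It reweights them by $s^{\varphi(n)}/z(\underline\eta)$ and outputs $(f(\underline\eta),w(n))$. The cavity tree is reproduced by this step. We write $\mathbb E_0$ for expectation before reweighting.

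A vertex whose other inputs are all zero simply copies its remaining input. The next lemma bounds the total effect of such copying.

**Lemma 4.** *Let $X\ge0$ be an integrable mark such that $(\eta,X)$ has the same law at the inputs and at the output of a cavity step. Suppose that $Y\ge0$ and that at the output*

$$\mathbb E[X\mid\eta]\le\mathbb E\Big[\sum_iX_i\mathbf 1\{w_k=0\text{ for all }k\ne i\}+Y\ \Big|\ \eta\Big].$$

*Then $\mathbb EX\le s\,\mathbb E_0[s^{\varphi(n)}Y]$.*

*Proof.* Define $u_0=1$ and

$$u_{k+1}(x)=c\,\mathbb E\Big[s^2P_0(\underline\eta)\,\frac{u_k(f(x,\underline\eta))}{z(x,\underline\eta)}\Big].$$

We have $z(x,\underline\eta)=z(\underline\eta)(1-\kappa xf(\underline\eta))$. So for $v(x)=(1-\kappa x\theta)^{-1}$ with $\theta\in[0,1]$,

$$\frac{v(f(x,\underline\eta))}{z(x,\underline\eta)}=\frac1{z(x,\theta,\underline\eta)}=\frac{1}{z(\theta,\underline\eta)\,[1-\kappa xf(\theta,\underline\eta)]}.$$

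The last expression shows inductively that $u_k$ is a positive mixture of such functions $v$, with total mass $u_k(0)$. In particular $u_k\ge u_k(0)$. The middle expression is at most one, so $u_{k+1}\le\lambda u_k(0)$.

Multiply $f=(s^2P_1+sP_2)/z$ by $u_k(f)$ and average. This gives

$$\mathbb E[\eta u_k(\eta)]\ge\mathbb E[\eta u_{k+1}(\eta)]+u_k(0)\,\mathbb E[sP_2/z].$$

Here $\mathbb E[sP_2/z]\ge s\,\mathbb EP_2-\mathbb EB^2/s=(1-o(1))\mu^2/(2cs)$. Summing over $k$ gives $\sum_ku_k(0)\le3s/\mu$. Hence $u=\sum_ku_k$ satisfies $1\le u\le s$.

Finally, multiply the hypothesis by $u(\eta)$ and average. The sum over $i$ contributes exactly $\mathbb E[(u(\eta)-1)X]$. Thus $\mathbb EX\le\mathbb E[u(\eta)Y]$, and $z\ge1$ finishes the proof. ∎

### C. Propagation along paths

Call a vertex of the cavity tree *linked* if some descending path from it, possibly of length zero, has the following property: its last vertex receives exactly three warnings from its children, and its other vertices receive none.

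Consider a step of a descending path from $v$ to a child $v'$. Let $r$ be the number of warnings that $v$ receives from its other children. We give the step the following weight.

| Case | Weight |
|---|---|
| $r=0$ | $1$ |
| $r=1$, $v'$ warns, $v$ has no linked child | $s^{-1/20}$ |
| $r=1$, $v'$ warns, $v$ has a linked child | $s^{1/4}$ |
| $r=2$ | $s^{1/4}$ |
| $r=3$, $v'$ does not warn | $s^{1/4}$ |
| otherwise | $0$ |

The weight of a path is the product of the weights of its steps.

**Lemma 5.** *The total weight of the descending paths from the root has finite expectation.*

*Proof.* Lemma 4 with $Y=\mathbf 1\{n=3\}$ gives $c\,\mathbb P(\text{root linked})\le cs\,e^{-\mu}\mu^3=\tilde O(1/s)$.

Let $x_a/c$ be the expected total weight of the paths of length at most $k$, on the event that the root sends $a$. First steps with $r=0$ form the sum in Lemma 4. Every other first step of positive weight has $n=2$ if $a=1$, and $n=3$ if $a=0$. Since $ce^{-\mu}\le s^{-2}$, Lemma 4 gives

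$$x_1\le cs^3+\tilde O(s^{1/4})\,x_0+\tilde O(s^{-1/20}+s^{-3/4})\,x_1,\qquad x_0\le cs^3+\tilde O(s^{-3/4})(x_0+x_1).$$

Both diagonal coefficients and the product of the off-diagonal ones are $o(1)$. So $x_0$ and $x_1$ are bounded uniformly in $k$. ∎

### D. The reconstruction equation

A *reconstruction fixed point* is a law of $(\eta,m,w)$ with $\eta\sim\pi$, $\mathbb E[m\mid\eta]=\eta$ and $\mathbb P(w=1\mid\eta,m)=m$, which is reproduced by the cavity step with output mark $m=f(\underline m)$. Note that $f(\underline m)$ is the probability of an output warning given all the $(\eta_i,m_i)$. Put $\varepsilon=200^{-10}$.

**Lemma 6.** *For a reconstruction fixed point:*

*(a) if $c\,\mathbb Em^2\le\mu/4$, then $m=\eta$ almost surely;*

*(b) if $c\,\mathbb Em^2\ge(1-\varepsilon)\mu$, then $m=w$ almost surely.*

*Proof.* (a) We have $\mathbb Em\eta=\mathbb E\eta^2$ and $e^{\mu/4}=O(\sqrt c)$. By Eq. (11),

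$$\mathbb E(m-\eta)^2=\mathbb E_0\Big[\frac{z(\underline m)}{z(\underline\eta)}\big(f(\underline m)-f(\underline\eta)\big)^2\Big]\le\tilde O(c^{-1/2})\,\mathbb E(m-\eta)^2 .$$

(b) We first show that most warnings have large odds $U=m/(1-m)$. Before reweighting, the odds of the warning inputs form a Poisson process whose intensity $M$ has mass $\mu$. The nonzero odds of the other inputs form an independent Poisson process of intensity $M(dU)/U$. Let $V=\sum U_i$ and $\Pi=\prod(1+U_i)$, both taken over this second process.

The hypothesis says that $\int(1+U)^{-1}dM\le\varepsilon\mu$. By Hölder's inequality,

$$\mathbb E_0\Pi^{0.9}\le\exp\int(1+U)^{-0.1}dM\le e^{\mu/200}=O(s^{0.02}).$$

Suppose that exactly one input warns and that its odds are $U$. In terms of the elementary symmetric polynomials $\mathsf e_j$ of all the input odds,

$$U_{\rm out}=\frac{s^2\mathsf e_1+s\,\mathsf e_2}{s^2+\sum_{j\ge3}\mathsf e_j}\ge\frac{U+V}{1+(1+U)\Pi/s^2}.$$

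The case $U=\infty$ is read as a limit. If $\Pi\le s$, the right side increases with $U$, so it is at least $[\min(U,s)+V]/(1+2\Pi/s)$. Put $L=s^{0.7}$ and use $e^{-x/(1+\delta)}\le e^{-x}+\delta$. Whatever the value of $\Pi$,

$$e^{-U_{\rm out}/L}\le e^{-(U+V)/L}+e^{-s/L}+\min(1,2\Pi/s).$$

Let $I=\int e^{-U/L}dM$. Outputs with $n=2$ contribute at most $\mu^2/s$ to $I$. Since $\lambda\le1$, the fixed point property gives

$$I\le I\,\mathbb E_0e^{-V/L}+\tilde O(s^{-0.88}),\qquad \mathbb E_0e^{-V/L}=\exp\Big(-\!\int\frac{1-e^{-U/L}}{U}\,dM\Big)\le e^{-I/L}.$$

As $I\le\mu\le L$, it follows that $I^2=\tilde O(s^{-0.18})$.

Now put $\Lambda=s^{0.6}$ and guess $\hat w=\mathbf 1\{U>\Lambda\}$. Let the loss $X$ be $1$ for a missed warning and $\Lambda$ for a false one. Put $\alpha_1=c\,\mathbb P(w=1,\hat w=0)$ and $\alpha_0=c\,\mathbb P(w=0,\hat w=1)$. Then

$$A:=\alpha_1+\Lambda\alpha_0=\int\min(1,\Lambda/U)\,dM\le eI+\mu\Lambda/L=o(1).$$

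Given the $(\eta_i,m_i)$, this guess minimizes the expected loss at the output. It is therefore no worse than the guess $w(\sum_i\hat w_i)$. The loss of the latter is at most the sum in Lemma 4 plus four terms:

- $1$ if $n=2$ and both warnings are missed;
- $1$ if $n=1$ and there are at least two false warnings;
- $1$ if $n=2$ and there is a false warning;
- $\Lambda$ if $n\ge3$, some warning is missed, and at most two are detected.

Lemma 4 gives

$$A\le\alpha_1^2+s\mu\alpha_0^2+\mu^2\alpha_0+\Lambda\mu^2\alpha_1e^{\alpha_1}/s.$$

Since $\alpha_1\le A=o(1)$ and $\alpha_0\le A/\Lambda$, the right side is $o(1)A$. Hence $A=0$, so $w$ is a function of $m$ and $m=w$. ∎

## IV. THE PLANTED ENSEMBLE

From here on $c$ is fixed. We let $N\to\infty$ first and $R\to\infty$ afterward.

### A. Construction

For a half-edge of $\mathcal G$ at vertex $i$, let $\tau$ be the tree of nonbacktracking walks of length at most $R$ that leave $i$ through its other half-edges. Let $\tau'$ be the same tree for its partner. The *type* of the half-edge is $t=(\tau,\tau')$, and $\bar t=(\tau',\tau)$.

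By induction on depth, every pairing that joins types $t$ to types $\bar t$ reproduces the same types. So, given the types, $\mathcal G$ is a uniform pairing of this kind.

A *label* $\sigma=(\tau,\tau',a,b)$ also records the message $a$ sent and the message $b$ received. Its reverse is $\bar\sigma=(\tau',\tau,b,a)$. Let $p$ be the law of a label in the full tree. The planted graph is built in three steps.

1. Take the half-edges and types of $\mathcal G$, and forget the pairing. Independently at each vertex, draw messages from the star law conditioned on the types.

2. Take $\delta_N\to0$ and finite reversal-invariant sets $\mathcal T_N$ increasing to the set of all types. For each label $\sigma$ with type in $\mathcal T_N$, create Poisson$((1-\delta_N)cNp(\sigma)/2)$ *links* with ends labelled $\sigma$ and $\bar\sigma$. In random order, attach each end to a uniform unused half-edge with its label. If this is impossible, place no links.

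3. Pair the remaining half-edges uniformly, respecting only their types. Call the result $\hat{\mathcal G}$.

We let $\delta_N$ and $\mathcal T_N$ vary so slowly that, with high probability, each label used in step 2 occurs on $(1+O(\delta_N^2))cNp(\sigma)$ half-edges. We also require $\delta_N$ and the positive $p(\sigma)$ used to exceed $1/\ln N$. Then, with high probability, step 2 succeeds and leaves $o(N)$ half-edges. Throughout that step, the unused half-edges of type $t\in\mathcal T_N$ have label proportions $(1+o(1))p(\sigma\mid t)$. Those still unused at its end are called *free*.

The *null construction* is the same with types in place of labels. Its output has the law of $\mathcal G$.

Let $\mathcal X$ consist of the types, the ordered list of linked half-edges, and the completion. Compared with the null construction, a link of label $\sigma$ has likelihood ratio $(1+o(1))/p(\sigma\mid t)$. By the law of large numbers, on an event of planted probability $1-o(1)$,

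$$\mathbb P_{\rm planted}(\text{messages},\mathcal X)\le e^{-N\Sigma_R+o(N)}\,\mathbb P_{\rm null}(\mathcal X).\tag{15}$$

Here $\Sigma_R$ is the entropy difference in Eq. (14), conditioned on the types instead of the whole tree. Martingale convergence gives $\Sigma_R\to\Sigma_0$, and we assume that $\Sigma_R\ge\Sigma_0/2$.

Seen from a uniform half-edge, $\hat{\mathcal G}$ converges locally to a unimodular branching process, the *$R$-tree*. Its first label has law $p$. At each new vertex the remaining labels are drawn from their law in the full tree, given the label through which the vertex was reached.

As $R\to\infty$, the $R$-tree with its messages converges locally to the full tree. Indeed, its shape is exactly Galton–Watson up to depth $R$. By martingale convergence, the laws of the children's messages in both processes are close in mean to their law given the upward message and a large fixed number of generations.

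### B. The cavity equation for the posterior

An observer sees the types and the ordered list of linked half-edges. The observer also sees the labels of $\theta$ uniform free half-edges, called *pins*, where $\theta$ is uniform on $\{0,\dots,\lfloor\ln N\rfloor\}$. Let $\zeta^N_t$ be the empirical law of the posteriors of $(a,b)$ over the free half-edges of type $t$.

A *channel* is a family $\zeta=(\zeta_t)$, where $\zeta_t$ is a law on probability vectors $\xi$ over $(a,b)$ with mean $p(\cdot\mid t)$. On input $\sigma=(t,a,b)$ it outputs $\xi$ with law $\zeta_t(d\xi)\,\xi(a,b)/p(\sigma\mid t)$. Every limit in distribution of $\zeta^N$ is a random channel.

In the *star experiment* we draw a vertex of the full tree. We observe its types and, for each of its labels $\sigma$, an independent output of $\zeta$ on $\bar\sigma$. If the vertex is instead reached through a half-edge, and the output on that half-edge is withheld, the posterior of that half-edge defines a channel $F(\zeta)$. We also define:

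- $Q(\zeta)$, the mean square of the posterior probability of $n\in\{1,2\}$ in the star experiment;
- $D(\zeta)$, the expected number of incoming messages in that experiment whose more probable value is wrong;
- $\Delta(\zeta)=\sum_tp(t)\int\|\xi-p(\cdot\mid t)\|_1\,\zeta_t(d\xi)$.

All four maps are continuous. Let $S$ be the set of vertices that receive one or two warnings. Let $S'$ be the same set for an independent sample from the posterior.

**Lemma 7.** *Along any subsequence on which $\zeta^N$ converges in distribution, its limit satisfies $F(\zeta)=\zeta$ almost surely. Jointly with it, $|S\cap S'|/N$ converges to $Q(\zeta)$, and the posterior expected number of wrongly guessed incoming messages, divided by $N$, converges to $D(\zeta)$.*

The proof is in Appendix A.

### C. Restrictions on the posterior

**Lemma 8.** *There is $\delta>0$, independent of $R$, such that almost surely $D(\zeta)\ge\delta$ and $cQ(\zeta)/\mu\notin(1/5,\,1-\varepsilon/2)$.*

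*Proof.* For given $\mathcal X$, list all assignments of incoming messages within Hamming distance $2\delta N$ of the observer's best guess, for all $e^{o(N)}$ possible pins. For small $\delta$ the list has at most $e^{N\Sigma_0/4}$ members. By Eq. (15) it contains the planted messages with probability $o(1)$. If $D(\zeta)<\delta$ had positive probability, Lemma 7 and Markov's inequality would contradict this.

For the second assertion put $\rho=\mu/c$. With high probability $|S|=(\rho+o(1))N$. Every link inside $S$ carries a warning, so $S$ spans at most $2\rho N+o(N)$ edges. The same holds for $S'$.

We count such pairs of sets in $\mathcal G$ with intersection $x\rho N$. There are at most $\exp(\rho N[(2-x)\ell+O(1)])$ candidates. The number of edges lying inside one of the two sets is Poisson with mean $\rho N\mu(2-x^2)/2+o(N)$, and it must be at most $5\rho N$. Since $\mu\ge2\ell$, the expected number of pairs is at most

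$$\exp\big(\rho N[-x(1-x)\ell+O(\ln\ell)]\big).\tag{16}$$

Next we count typical message assignments with given $\mathcal X$ and $S$. Only vertices with $n\in\{1,2,3\}$ send warnings, and what they send is determined by what they receive. At most $N\mu^3/c^2$ vertices have $n=3$, so their incoming warnings can be chosen in $e^{N\tilde O(c^{-2})}$ ways. The unlinked half-edges give $e^{o(N)}$ choices and the links inside $S$ give $e^{O(\rho N)}$. These data determine all messages.

By Eq. (15), the bound (16) therefore also applies to the planted probability of overlap $x$, outside one event of probability $o(1)$. For large $c$ it is exponentially small throughout $1/5\le x\le1-\varepsilon/2$. ∎

### D. The posterior is asymptotically trivial

Lemma 6 does not yet apply, because $\zeta_t$ depends on both sides of an edge. The next lemma removes the dependence on the far side.

Let $\circ$ be the one-vertex tree, whose survey is zero. A *realization* of $\zeta$ is a family of laws $O(\sigma)$ on a common space such that, for every $t$, the posterior of $(a,b)$ given a sample of $O(t,a,b)$ has law $\zeta_t$.

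**Lemma 9.** *There are numbers $\gamma_R\to0$ such that every channel with $F(\zeta)=\zeta$ has a realization satisfying*

$$\mathbb E_p\,\big\|O(\tau,\tau',a,b)-O(\tau,\circ,a,0)\big\|_{\rm TV}\le\gamma_R .$$

The proof is in Appendix B.

**Lemma 10.** *$\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb E\Delta(\zeta^N)=0$.*

*Proof.* It suffices to show that $\Delta\to0$ along any sequence of fixed channels, with $R\to\infty$, that satisfy the restrictions of Lemma 8.

Draw $\tau$, then a message $w$ with survey $\bar\eta(\tau)$, then a sample of $O(\tau,\circ,w,0)$. Let $m$ be the posterior probability that $w=1$. Pass to a subsequence on which $(\bar\eta,m,w)$ converges in law to some $(\eta,m,w)$.

Compare two experiments. The first is the star experiment with $O$ in place of the channel outputs. The second takes a Poisson$(c)$ number of independent copies of the construction just described and reweights them by $s^{\varphi(n)}/z(\underline{\bar\eta})$. By Lemma 9 and Eq. (12), their total variation distance tends to zero. In the second experiment the posterior probability of $n\in\{1,2\}$ is exactly $f(\underline m)$.

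The comparison remains valid when one leaf neighbor is added to the star. Indeed, a leaf sends no warning, and adding it changes the law of the star by an integrable density that does not depend on $R$. This enlarged star is the experiment that defines $F(\zeta)$ at the types $(\tau,\circ)$. Since $F(\zeta)=\zeta$, the limit $(\eta,m,w)$ is a reconstruction fixed point and $Q(\zeta)\to\mathbb Em^2$.

By Lemmas 6 and 8, either $m=w$ or $m=\eta$. Recall that the law of $(\tau,a)$ under $p$ has density at most $s$ with respect to that of $(\tau,w)$.

If $m=w$, Lemma 9 shows that $\tau$ and a sample of $O(\sigma)$ determine $a$ with error tending to zero. Then $D(\zeta)\to0$, contrary to Lemma 8.

So $m=\eta$. By Lemma 9, $O(\sigma)$ is then close in mean total variation to a law that depends only on $\tau$. Hence $\Delta(\zeta)\to0$. ∎

## V. THE MINIMUM FEEDBACK VERTEX SET SIZE

### A. From warnings to an orientation

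**Lemma 11.** *$\liminf_{R\to\infty}\liminf_{N\to\infty}\mathbb EH(\hat{\mathcal G})/N\ge h$.*

*Proof.* Discarding an edge changes $H$ by at most one, so we consider only the links. Call a link *double* if it carries two warnings and *silent* if it carries none. Double links join vertices with $n\in\{2,3\}$, and such a vertex has at most $n$ of them. Silent links avoid the vertices with $n\in\{1,2\}$.

Orient each link with exactly one warning toward the receiver. Orient each silent link that has an end with $n\ge4$ toward such an end.

The other silent links form components on the vertices with $n\in\{0,3\}$. In the full tree these components are finite, because their paths have weight at least one in Lemma 5. Discard the links of all components that are not trees with at most $K$ vertices. This costs an arbitrarily small multiple of $N$ when $K$ and then $R$ are large.

Call a vertex with $n=3$ *crowded* if its remaining silent component contains another such vertex, and *plain* otherwise. Orient each silent tree without crowded vertices away from its plain vertex, or from any root if it has none.

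Let $\Gamma$ be the graph of links not yet oriented. Give plain vertices capacity two and all other vertices capacity one. We try to charge each link of $\Gamma$ to one of its ends, within these capacities. A silent link is then oriented toward the charged end, and a double link away from it. Uncharged links are discarded. Inspecting the cases $n=0,1,2,3$ and $n\ge4$ shows that every vertex has

$$\varphi(\text{in-degree})\ge\varphi(n)+\#\{\text{double links charged to it}\}.$$

By Eq. (14), it remains to show that few links need be left uncharged.

By Hall's theorem their least number is the maximum, over vertex sets $A$, of the number of links of $\Gamma$ inside $A$ minus the capacity of $A$. Suppose this is positive, and take a minimal maximizer $A$. All degrees in $\Gamma[A]$ are then at least two.

Let $A$ contain $n_0$ vertices with $n=0$, $n_2$ with $n=2$, $n_p$ plain vertices and $n_c$ crowded ones. It spans at most $n_0+n_c$ silent links, since these form a forest. It spans at most $n_2+\frac32(n_p+n_c)$ double links. Its capacity is $n_0+n_2+n_c+2n_p$, so $n_p<3n_c$.

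Put $\omega=s^{1/4}$ at crowded vertices, $\omega=s^{-1/20}$ at plain ones, and $\omega=1$ elsewhere. Then

$$\sum_{v\in A}\deg_A(v)\ln\omega_v\ge\Big(\frac{n_c}{2}-\frac{3n_p}{20}\Big)\ln s\ge0 .$$

For a directed link $e$ of $\Gamma$, let $M_k(e)$ be the largest product of $\omega$ over the $k$ interior vertices of a nonbacktracking walk that starts with $e$ and has $k+1$ links. As in [19], the nonbacktracking random walk on $\Gamma[A]$ preserves the uniform law on directed links. By Jensen's inequality, the average of $M_k$ over these links is at least one. So the number of uncharged links is at most $\sum_eM_k(e)$.

For fixed $k$ and $K$, the function $M_k$ is bounded and local. In the full tree, $\omega$ at an interior vertex is at most the corresponding step weight of Sec. III C. So the mean of $M_k$ is at most $s$ times the expected total weight of the paths of length $k$. By Lemma 5 this tends to zero as $k\to\infty$. ∎

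### B. Comparison with the Erdős–Rényi ensemble

**Lemma 12.** *$|\mathbb EH(\hat{\mathcal G})-\mathbb EH(\mathcal G)|\le O(cN)\sqrt{\mathbb E\Delta(\zeta^N)}+o(N)$.*

*Proof.* Reveal the types and the sequence of link types. Up to the failure event, these have the same law in the planted and null constructions. Then reveal the links one at a time.

Let $\bar H$ be the mean of $H$ over uniform type-respecting completions of the current partial pairing. A null step preserves its mean. Two choices of the next link differ by a type-preserving permutation of at most four half-edges, so their values of $\bar H$ differ by at most four. It therefore suffices to sum the mean total variation distances between a planted step and a null step.

Fix a type $t$, and let $e,e'$ be uniform unused half-edges of types $t,\bar t$. Let $\Xi_\sigma$ be the current posterior probability that their labels are $\sigma,\bar\sigma$, and write $p_\sigma=p(\sigma\mid t)$. Up to $o(1)$, the planted step has density $\sum_\sigma\Xi_\sigma/p_\sigma$ with respect to the null step. Also $\mathbb E\Xi_\sigma=p_\sigma^2+o(1)$.

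Given the messages and the current links, a uniform pair of free half-edges of these types has the law of $(e,e')$ up to $o(1)$. Giving the observer more information can only increase $\mathbb E|\Xi_\sigma-p_\sigma^2|$. With all links and pins revealed, the posterior of the pair factorizes (Appendix A). Hence

$$\mathbb E|\Xi_\sigma-p_\sigma^2|\le\Delta_t+\Delta_{\bar t}+o(1),\qquad\Delta_t=\mathbb E\int\|\xi-p(\cdot\mid t)\|_1\,\zeta^N_t(d\xi).$$

Each of the at most four labels thus contributes at most

$$\min\{2p_\sigma,\ (\Delta_t+\Delta_{\bar t})/p_\sigma\}+o(1)\le\sqrt{2(\Delta_t+\Delta_{\bar t})}+o(1).$$

Sum over the links and apply the Cauchy–Schwarz inequality. Types outside a large finite set contribute arbitrarily little. ∎

### C. Proof of Theorem 1

Lemmas 10–12 and Lemma 2 show that every solution from Lemma 3 satisfies

$$h\le\liminf_N\frac{\mathbb EH(\mathcal G)}N\le\limsup_N\frac{\mathbb EH(\mathcal G)}N\le2\inf_{y,\pi}\frac\Phi y .$$

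Let $\Sigma_0\to0$. By compactness, a subsequence of these solutions converges to a solution of Eq. (3) with $\Sigma=0$. For this solution $h=2\Phi/y$, so all the inequalities become equalities and the infimum is attained.

Lemma 1 and the concentration of $H$ give Eq. (6). Solving $\Sigma=0$ in Eq. (10) gives $\tilde\mu=\ell+\sqrt{(1+\ell)^2+1}+\tilde O(1/c)$. Since $1-e_0=h/2$, Eq. (7) follows. ∎

## VI. CONCLUSION

We have shown that one step of replica symmetry breaking gives the exact minimum FVS density of ER graphs of sufficiently large mean degree. The half-integer fields have a simple origin. In a graph with few short cycles, one deletion can almost always destroy two independent cycles.

Several questions remain open. Our estimates need $c$ to be very large, so they say nothing about exactness at the degrees studied numerically in [4, 6], although Lemma 2 gives a lower bound on the FVS density for every $c$. We have not proved that the zero-complexity solution is unique, and we have not treated positive temperatures.

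## APPENDIX A: PROOF OF LEMMA 7

*Pinning.* We recall the argument of [15, 20]. Let $\mathcal H_\theta\le\ln4$ be the mean posterior entropy of a uniform free half-edge when there are $\theta$ pins. For $k$ independent uniform free half-edges, the mean relative entropy of their joint posterior from the product of its marginals is $\sum_{j<k}(\mathcal H_\theta-\mathcal H_{\theta+j})$. Its average over $\theta$ telescopes and is $O(k^2/\ln N)$. So these posteriors asymptotically factorize.

*Removing vertices.* Choose $k$ uniform vertices and $k$ uniform free half-edges, and let $W$ be the set of the $2k$ vertices involved. A fraction $(1+o(1))\delta_N$ of every label class is free. So the stars at $W$ are asymptotically independent: $k$ are ordinary stars and $k$ are stars reached through a half-edge. With high probability all their other half-edges are linked to vertices outside $W$.

Given the messages and the link counts, the attachment of links is uniform. Lowering a Poisson count of diverging mean by a bounded amount changes its law by $o(1)$. Hence, up to $o(1)$ in total variation, the system can be generated as follows.

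1. Draw the messages on $W$.
2. Independently, build the links and pins of the planted model on the other vertices. Call this the cavity system, and let $\zeta^-$ be its empirical channel.
3. Join each half-edge of $W$ that is to be linked, of label $\sigma_j$, to a uniform free half-edge $e_j$ of the cavity system with label $\bar\sigma_j$. The directions of these links and their positions in the order are uniform.

Up to a factor $1+o(1)$ and a constant independent of the messages, the likelihood of the partners in step 3 is

$$\prod_j\frac{\mathbf 1\{e_j\text{ has label }\bar\sigma_j\}}{p(\sigma_j\mid t_j)} .$$

For fixed stars, the law of the partners has bounded density with respect to uniform sampling. So pinning applies to them, together with $k$ further uniform free half-edges. Averaging over the cavity posterior replaces each indicator by its marginal posterior probability. The result is the likelihood of independent outputs of $\zeta^-$.

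Given the cavity observation, Bayes' rule now gives the following, up to $o(1)$.

- The $k$ further half-edges keep their cavity posteriors, which are independent samples from $\zeta^-$.
- The posteriors of the $k$ chosen half-edges are independent samples from $F(\zeta^-)$.
- The joint posterior of the $k$ chosen vertices is a product, whose factors are independent outcomes of the star experiment for $\zeta^-$.

Both families of half-edges are uniform samples from the full system. Let $N\to\infty$ and then $k\to\infty$. By the law of large numbers, $\zeta^N$, $\zeta^-$ and $F(\zeta^-)$ have the same limit.

The third statement identifies the posterior means of $|S\cap S'|/N$ and of the number of errors per vertex as $Q(\zeta)$ and $D(\zeta)$. It also shows that the posterior variance of $|S\cap S'|/N$ vanishes. ∎

## APPENDIX B: PROOF OF LEMMA 9

Constants $C$ below depend only on $c$.

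*The realization.* Grow one side of the $R$-tree from a root label $\sigma$. A vertex $v$ has a label $\sigma_v=(\tau_v,\tau_v',a_v,b_v)$ on the half-edge toward its parent. Call $(\tau_v,a_v)$ its lower data, and let $J(\sigma_v)$ be the conditional law of its children's lower data. The root label and the lower data determine all labels.

Let $O(\sigma)$ be the law of the trees $\tau_v$ down to depth $R$, together with independent outputs of $\zeta$ on the labels at depth $R$. Applying $F(\zeta)=\zeta$ a total of $R$ times shows that $O$ realizes $\zeta$.

*The coupling.* Run this process from $\sigma=(\tau,\tau',a,b)\sim p$ and from $\tilde\sigma=(\tau,\circ,a,0)$, coupling the lower data maximally at each vertex. Let $x$ be the vertex across the root edge. As long as the lower data agree, a vertex $v$ at depth $j$ sees $x$ at depth $j$ of $\tau'_v$. The tree $\tilde\tau'_v$ is obtained by deleting the descendants of $x$. In particular, the types agree at depth $R$.

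Once $b_v=\tilde b_v$, the same holds at all descendants of $v$. For $k\le R$, the probability that the coupling fails is therefore at most

$$\mathbb E\!\!\sum_{\operatorname{depth}v<k}\!\!d_v\;+\;\mathbb P(b_v\ne\tilde b_v\text{ for some }v\text{ at depth }k)\;+\;\mathbb E\!\!\sum_{\operatorname{depth}v<R}\!\!d_v\mathbf 1\{b_v=\tilde b_v\}.\tag{B1}$$

Here $d_v=\|J(\sigma_v)-J(\tilde\sigma_v)\|_{\rm TV}$, and everything is computed from the lower data of the first run.

*The middle term.* A disagreement in $b$ passes from a vertex to a child only if the other children send zero or two warnings. Such steps have weight at least one in Lemma 5. By local convergence to the full tree, the middle term vanishes as $R\to\infty$ and then $k\to\infty$.

*The two sums.* By Eq. (13), $J(\tau,\tau',a,b)$ is obtained from the cavity tree conditioned on $(\tau,a)$ by reweighting with $g(\eta(T))$, where

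$$g(u)=\frac{\mathbb E\big[q_{\eta'}(b)/(1-\kappa u\eta')\mid\tau'\big]}{q_{\bar\eta(\tau')}(b)}\in[1,s],\qquad\eta'=\eta(T').$$

In particular its support does not depend on $(\tau',b)$, so all the labels $\tilde\sigma_v$ have positive probability. If $g$ and $\tilde g$ belong to $\sigma_v$ and $\tilde\sigma_v$, comparing $g/\tilde g$ with its value at $\bar\eta(\tau_v)$ gives

$$d_v\le C\,\|g-\tilde g\|_{C^1}\;\mathbb E_{\rm cavity}\big[\,|\eta-\bar\eta|\ \big|\ \tau_v,a_v\big].$$

The norm is always at most $C$. Let $\eta'_x$ be the survey of $T'$ after the descendants of $x$ are deleted. If $b_v=\tilde b_v$, the formula for $g$ also gives

$$\|g-\tilde g\|_{C^1}\le\frac{C\,\mathbb E\big[\,|\eta'-\eta'_x|\ \big|\ \tau'_v\big]}{q_{\bar\eta(\tau'_v)}(b_v)} .$$

By unimodularity, the expected sum over the vertices $v$ at depth $j$ equals an expectation over one label of law $p$, summed over the vertices $x$ at depth $j$ of its tree $\tau'$. Moreover,

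$$p(\tau,\tau',a,b)\le s\;\mathbb P(\tau)\,q_{\bar\eta(\tau)}(a)\;\mathbb P(\tau')\,q_{\bar\eta(\tau')}(b).$$

So depth $j$ contributes at most $Cc^j\epsilon_R$ to the first sum in (B1). To the last sum it contributes at most

$$C\epsilon_R\;\mathbb E\sum_{\operatorname{depth}x=j}|\eta'-\eta'_x| .$$

Equation (2) gives $|\partial_uf(u,\underline\eta)|\le2B(\underline\eta)$, and $c\,\mathbb EB\le\mu^2$. By induction on $j$, the last expectation is at most $(2\mu^2)^j$. By Eq. (12), the two sums in (B1) total at most

$$C\,c^{-R/3}\big[kc^k+R(2\mu^2)^R\big].$$

Since $2\mu^2<c^{1/3}$, this tends to zero as $R\to\infty$ for each fixed $k$. None of the bounds depends on $\zeta$. ∎
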